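# Completeness and Ineradicable Spurious Predictions in the Qualitative Simulation of Signed Influence Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known proofs that qualitative simulation cannot be both sound and complete use models that perform exact arithmetic. We study models that specify only the sign of each variable's influence on each rate of change. Our behaviors are finite, describe only the state variables, and change one sign at a time. If every variable inhibits itself and only directions of change are reported, we prove that a simple local rule is sound and complete, for any number of variables and any feedback structure. Neither restriction can be dropped. There is a fixed acyclic model, with at most two influences on each variable, all positive, whose spurious direction behaviors are not recursively enumerable. After self-inhibition is added to all its variables, the same is true of the behaviors that report signs as well as directions. In these two settings, no simulator that halts for every depth bound is both sound and complete.

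## 1. Introduction

Yılmaz and Say (2006) showed that sound and complete qualitative simulation remains impossible in several small fragments of the QSIM vocabulary. They were looking for a meaningfully expressive representation in which it is possible. They also observed that their counterexamples are so precisely specified that nobody would study them with a qualitative reasoner. This leaves two questions. Is there a useful class of models with a sound and complete simulator? And do ineradicable spurious predictions occur in models that contain no precise information at all?

We answer both questions affirmatively for *influence models*, which say only whether each variable promotes, inhibits, or does not affect each rate of change. We consider finite behaviors of the state variables without simultaneous events, and simulators that halt for every depth bound. Table 1 summarizes the results. Each negative result holds for one fixed model, with a single operating region and no corresponding values.

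| MODELS | OUTPUT | SOUND AND COMPLETE SIMULATION |
|---|---|---|
| Every variable inhibits itself | Directions | Achieved by a local rule (Theorem 1) |
| Self-inhibition not required | Directions | Impossible (Theorem 3) |
| Every variable inhibits itself | Signs and directions | Impossible (Theorem 4) |

Table 1: Summary of Results

## 2. Background

Subsection 2.1 defines the input and output vocabularies. Subsection 2.2 reviews earlier work, and Subsection 2.3 states what we require of a simulator.

### 2.1 Qualitative Simulation of Influence Models

An *influence model* is a matrix $\Sigma\in\{-1,0,1\}^{n\times n}$. A $C^1$ vector field $F:\mathbb R^n\to\mathbb R^n$ *matches* $\Sigma$ if $\operatorname{sign}(\partial F_i/\partial x_j)=\Sigma_{ij}$ everywhere. The model is *self-regulated* if $\Sigma_{ii}=-1$ for all $i$. This assumption is common for chemical species subject to degradation and for self-limiting populations.

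A field is *additive* if $F_i(x)=\sum_j f_{ij}(x_j)$ with smooth $f_{ij}$. An additive model can be written in QSIM (Kuipers, 1994) with the *derivative*, *add*, *constant*, $M^+$ and $M^-$ constraints, using a separate unknown function for each influence. The auxiliary variables of that translation will not be displayed in behaviors.

We use two output vocabularies for solutions of $x'=F(x)$. In the *direction* vocabulary, the *monitored quantities* are $x_1',\dots,x_n'$. In the *sign-and-direction* vocabulary, $x_1,\dots,x_n$ are monitored too, so each variable has the single landmark zero.

A *state* assigns a sign $\pm1$ to every monitored quantity. A *behavior* of length $m$ is a sequence of states $s^0,\dots,s^m$ in which consecutive states differ in exactly one position. A solution on $[0,T]$ *exhibits* this behavior if there are event times $0<t_1<\dots<t_m<T$ such that:

- the monitored quantities have the signs $s^0,\dots,s^m$ on the successive components of $[0,T]\setminus\{t_1,\dots,t_m\}$;
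- at each $t_k$, only the quantity that changes sign vanishes.

It does so *transversally* if all these zeros are simple. A behavior is *genuine* if a solution of some matching field exhibits it, and *spurious* otherwise.

Transversal exhibition is *stable*: it survives $C^1$-small changes of the monitored quantities. Since $x''=DF(x)F(x)$, it therefore survives small changes of a point of the solution and $C^1$-small changes of the field near the trajectory.

Our proofs that behaviors are spurious apply to all matching fields. Our proofs that behaviors are genuine use transversal exhibition by additive fields. The results are thus the same whether or not one insists on additivity or transversality.

### 2.2 Related Work on Soundness and Completeness

De Kleer and Brown (1984) expected local qualitative reasoning to be complete. Kuipers (1986) refuted this with the frictionless spring. Say and Akın (2003) ruled out every sound and complete simulator for the full QSIM vocabulary. Yılmaz and Say (2006) reduced the vocabulary needed, and Taşdemir and Say (2007) obtained a Gödel-type result about provably spurious predictions. The reductions of Say and Akın and of Yılmaz and Say build a new model for each problem instance, and rely on exact relations and exact tests of equality. We borrow from Yılmaz and Say the use of register machines, but we cannot use their encodings.

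Influence models are essentially the monotonic ensembles of Eisenack (2006). Transition graphs on the signs of the rates were studied by Bernard and Gouzé (2002), Eisenack (2006), and Schwieger and Siebert (2018). The local rule of Subsection 3.1 belongs to this tradition, and its soundness is not new. Cummins, Gedeon, Harker, and Mischaikow (2018) use a different graph to reject regulatory models that cannot produce an observed order of extrema. Such tests give necessary conditions. We know of no earlier proof that the local rule is sufficient for all self-regulated models, and of no earlier undecidability result for finite behaviors of influence models.

### 2.3 Desiderata for a Sound and Complete Simulator

A *simulator* receives a model, an initial state, and a depth bound $m$. It must halt and output a list of behaviors of length at most $m$ that start in the given state. It is *sound* if the list contains all genuine behaviors of this kind, and *complete* if it contains only genuine ones.

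This differs from the specification of Yılmaz and Say, who let an infinite tree be printed in any order that puts ancestors first. We require each depth to be finished, because a user can conclude that a behavior is impossible only after learning that it will not be printed. Theorems 3 and 4 themselves concern sets of spurious behaviors, and do not depend on this choice.

## 3. New Completeness and Incompleteness Results

Subsection 3.1 presents the complete simulator. Subsection 3.2 shows that both of its restrictions are needed.

### 3.1 Directions in Self-Regulated Models

A step that changes the direction of $x_i$ in state $s$ is *legal* if

$$\Sigma_{ij}s_j=-s_i\quad\text{for some } j\ne i .$$

In words, a variable may turn only when another variable is pushing its rate toward the new sign.

**Theorem 1:** A direction behavior of a self-regulated model is genuine if and only if all its steps are legal. In that case it is exhibited transversally by a solution of an additive matching field, and this solution can be chosen to converge afterwards to an asymptotically stable equilibrium without any further event. Hence the simulator that lists all sequences of legal steps is sound and complete.

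**Proof:** The vector $y=x'$ satisfies $y'=J(t)y$, where $J(t)=DF(x(t))$. Suppose that $x_i$ turns at $t_k$ by an illegal step from $s$. Just before $t_k$ we have $(s_iy_i)'\ge J_{ii}s_iy_i$. So $s_iy_i\exp(-\int J_{ii})$ is positive and nondecreasing there, and cannot vanish at $t_k$. This proves necessity.

For sufficiency we use smoothed threshold networks in the style of Glass and Kauffman (1973):

$$G_i(x)=-x_i+\sum_{j\ne i}g_{ij}(x_j).$$

Each $g_{ij}$ is smooth with compactly supported derivative, satisfies $\Sigma_{ij}g_{ij}'\ge0$, and is constant if $\Sigma_{ij}=0$. The idea is to produce each new event by a very small threshold placed very near the current equilibrium.

By induction on $k$, we construct such a field, a solution $x$ on $[0,\infty)$, a time $T_0>0$, a point $x^*$, and a vector $v$ with signs $s^k$, such that:

1. $x$ exhibits $s^0,\dots,s^k$ transversally on $[0,T_0]$, with event times $t_1,\dots,t_k$.
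2. $x(t)=x^*-e^{-t}v$ for $t\ge T_0$, and each $g_{ij}$ is constant on a neighborhood of the closed segment from $x_j(T_0)$ to $x_j^*$.
3. $x_j(t_l)\ne x_j^*$ for all $j$ and $l$.

For $k=0$, take $g_{ij}=0$, $x^*=0$, $v=s^0$ and $T_0=1$.

Now write $s=s^k$, and suppose that the next step turns $x_i$, with $\Sigma_{ij}s_j=-s_i$ and $j\neq i$. Take a large $T>T_0$. Let $\rho$ be a smooth monotone function that equals 0 at and behind $x_j(T)$, equals 1 at and beyond $x_j(T+1)$, and has nonzero derivative between these points. Put $h=2|v_i|e^{-T}$, and replace $g_{ij}$ by $g_{ij}-s_ih\rho$. Where the added term has nonzero slope, that slope has the permitted sign $-s_is_j=\Sigma_{ij}$. Let $\tilde x$ be the solution of the new field with $\tilde x(T_0)=x(T_0)$.

*After $T_0$.* We claim that $\tilde x_l=x_l$ for $l\ne i$, and that

$$\tilde x_i'=x_i^*-\tilde x_i-s_ih\,\rho(x_j(t)).$$

Indeed, the solution of this scalar equation equals $x_i$ until time $T$, and afterwards stays within $3|v_i|e^{-T}$ of $x_i^*$. For large $T$ it therefore stays where all the $g_{li}$ are constant, so the other equations are unaffected. Differentiating gives

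$$\frac{d}{dt}\big(e^ts_i\tilde x_i'\big)=-he^t\frac{d}{dt}\rho(x_j(t)).$$

Thus $e^ts_i\tilde x_i'$ equals $|v_i|$ until $T$ and has negative derivative on $(T,T+1)$. From then on it is a constant no larger than $|v_i|-he^T=-|v_i|$. It has exactly one zero, which is simple, and this is the required event. Property 2 holds from time $T+2$, with $x_i^*$ replaced by $x_i^*-s_ih$ and $v_i$ by a number of the opposite sign.

*Before $T_0$.* The field has changed by at most $h$. Gronwall's inequality, with the Lipschitz constant of the old field, gives $\tilde x\to x$ and $\tilde x'\to x'$ uniformly on $[0,T_0]$ as $T\to\infty$. By property 3, each $t_l$ has a fixed neighborhood on which $\rho'(\tilde x_j)=0$ for large $T$. There $\tilde x''=DG(\tilde x)\tilde x'\to x''$ uniformly. So the old simple zeros persist, their times converge, and no other zeros appear. This proves property 1.

Property 3 holds at the old events by convergence. It holds at the new event because every coordinate is strictly monotone afterwards. The induction is complete.

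It remains to make the influences strict. Put $M_{ij}=\Sigma_{ij}$ for $j\ne i$, and choose the diagonal of $M$ so that $Mv=0$. This is possible because no $v_i$ is zero. For small $\varepsilon>0$, the additive field

$$F(x)=G(x)+\varepsilon M(x-x^*)$$

matches $\Sigma$. The curve $x^*-e^{-t}v$ is still a solution for $t\ge T_0$. By stability, its backward continuation exhibits the behavior transversally. Finally, $DF(x^*)=-I+\varepsilon M$, so $x^*$ is asymptotically stable. □

Solutions with simultaneous events or steady variables are also covered by the simulator, in the following sense.

**Theorem 2:** Let $x$ be any solution of any field matching an influence model, and let $\tau_0<\dots<\tau_p$ be times in its domain. There are a behavior $s^0,\dots,s^m$ with legal steps and indices $k_0\le\dots\le k_p$ such that $s^{k_l}$ agrees with every nonzero entry of $\operatorname{sign}x'(\tau_l)$.

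**Proof:** Apply Euler's method to $y'=J(t)y$ on a fine partition containing the $\tau_l$. Replace each step matrix $I+\eta J(t)$ by the product of the $n^2$ matrices $I+\eta J_{ij}(t)E_{ij}$, where the $E_{ij}$ are the matrix units. The difference is $O(\eta^2)$, so the method still converges.

All partial products are invertible. After an arbitrarily small change of the starting vector, no intermediate vector has a zero entry. A diagonal factor changes no sign. An off-diagonal factor can change only the sign of $y_i$, and only if $\Sigma_{ij}s_j=-s_i$. The successive sign vectors, with consecutive repetitions deleted, form the required behavior. □

### 3.2 Lifting Either Restriction

**Theorem 3:** There is a fixed acyclic influence model $\Sigma^*$, with entries in $\{0,1\}$ and at most two nonzero entries in each row, whose set of spurious direction behaviors is not recursively enumerable.

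**Theorem 4:** For the same $\Sigma^*$, the set of spurious sign-and-direction behaviors of the self-regulated model $\Sigma^*-I$ is not recursively enumerable.

We prove the two theorems together. We first express halting by strict inequalities between compositions of unknown increasing functions. We then show that a finite behavior can certify such an inequality over a whole interval. The computation is stored in the shapes of the unknown functions, so the length of the behavior need not depend on its running time.

#### 3.2.1 COUNTER MACHINES

Fix a deterministic counter machine for which halting is undecidable, the input $\nu$ being placed in the first counter and zero in the others (Minsky, 1967). The set of inputs on which it does not halt is not recursively enumerable.

Represent each counter as the difference of two registers, which count its increments and its decrements. One more register counts successful zero tests. A configuration is then a pair $(q,r)$ of a control state and a vector $r\in\mathbb N^d$. The initial configuration is $(q_0,\nu\mathbf 1_1)$, where $\mathbf 1_i$ is the $i$th unit vector.

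A *rule* $(q,S,i,q')$ leads from $(q,r)$ to $(q',r+\mathbf 1_i)$ when $r\in S$. At most one rule applies to a configuration, and the machine halts when none does. Each *test* $S$ is $\mathbb N^d$, or is defined by $r_i=r_j$ or by $r_i>r_j$. It can therefore be written as $b+\mathbb Np_1+\dots+\mathbb Np_l$, with a *base* $b$ and *periods* $p_1,\dots,p_l$ in $\mathbb N^d$.

#### 3.2.2 INEQUALITIES BETWEEN MONOTONIC FUNCTIONS

Letters will denote functions. A word denotes their composition, with the rightmost letter applied first. A *law* is an inequality between words that must hold at every point. A *query* is an inequality that must hold at the greatest point of the domain. The first lemma is in the spirit of Gurevich's (1966) undecidability theorem for finite semigroups.

**Lemma 5:** There are a fixed finite set of laws $u\le v$, and finite sets of queries $u\le v$ or $u<v$ computable from $\nu$, all over a fixed finite alphabet, with the following property. The machine halts on $\nu$ if and only if the laws and queries are satisfied by order-preserving self-maps of some finite nonempty linearly ordered set.

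**Proof:** We use a letter $a$, letters $f_i,\bar f_i$ for each register, $c_q$ for each control state, and $c_S$ for each test. Write $f^r=f_1^{r_1}\cdots f_d^{r_d}$. Table 2 lists the conditions.

| NAME | INEQUALITIES | RANGE |
|---|---|---|
| L1 | $f_if_j\le f_jf_i$; $\;f_1\le f_i$; $\;\bar f_if_i\le\mathrm{id}$ | all $i,j$ |
| L2 | $f_1c_q\le\bar f_if_if_1$ | all $q,i$ |
| L3 | $f^pc_S\le c_Sf^p$ | each period $p$ of each test $S$ |
| L4 | $f_ic_qc_qc_S\le c_{q'}f_i$ | each rule $(q,S,i,q')$ |
| Q1 | $f^ba\le c_Sf^ba$ | the base $b$ of each test $S$ |
| Q2 | $f_1^\nu a\le c_{q_0}f_1^\nu a$; $\;f_1^\nu a<f_1^{\nu+1}a$ | |

Table 2: Laws (L) and Queries (Q) Describing the Machine

Suppose that the conditions hold, and let $[r]$ be the value of $f^ra$ at the greatest point. By L1, $f_i[r]=[r+\mathbf 1_i]$. By Q1 and L3, $[r]\le c_S[r]$ whenever $r\in S$.

We claim that $x=[r]$ satisfies $x\le c_qx$ and $x<f_1x$ for every configuration $(q,r)$ of the run. Initially this is Q2. If the rule $(q,S,i,q')$ applies, then $x\le c_qc_qc_Sx$, so L4 gives $f_ix\le c_{q'}f_ix$. If we had $f_1f_ix\le f_ix$, then

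$$f_1x\le f_1c_qx\le\bar f_if_if_1x\le\bar f_if_ix\le x,$$

a contradiction. This proves the claim. Since $x<f_1x\le f_ix$, the run gives a strictly increasing sequence in a finite set, so it halts.

Conversely, suppose that the run halts. Choose $B\ge2$ larger than the coordinate sum of every vector in it. Put

$$W_i=B^d+B^{i-1},\qquad W=W_d,\qquad \langle r\rangle=1+\sum_i r_iW_i .$$

If $r$ occurs in the run and $\langle r'\rangle=\langle r\rangle$ for some $r'\in\mathbb N^d$, then $r'=r$. Indeed, $\langle r\rangle-1<B^{d+1}$, so the coordinate sum of $r'$ is also less than $B$. Both vectors are then given by the last $d$ digits of $\langle r\rangle-1$ in base $B$.

Choose an integer $L$ such that $L>W+\langle r\rangle$ throughout the run. The function $D(x)=x-\lceil x/L\rceil$ is nondecreasing on $\mathbb N$, and equals $x-1$ for $1\le x\le L$. Choose $N$ with $D(N)\ge2WL$. Then

$$D(N)\le N-2W,\qquad D(D(N))\le D(N)-2W. \tag{1}$$

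Define the following order-preserving maps on $\{0,\dots,N\}$:

- $a(x)=1$ and $\bar f_i(x)=\max(x-W_i,0)$.
- $f_i(0)=0$, and $f_i(x)=\min(x+W_i,N)$ for $x\ge1$.
- $c_S(x)=x$ if $x\in\{0,N\}$ or $x=\langle r\rangle$ for some $r\in S$. Otherwise $c_S(x)=x-1$.
- $c_q(x)=x$ if $x=\langle r\rangle$ for a configuration $(q,r)$ of the run. Otherwise $c_q(x)=D(x)$.

L1, Q1 and Q2 are immediate. The right side of L2 is $\min(f_1x,N-W_i)$. Its left side is at most $f_1x$, and at most $D(N)+W$, so L2 follows from (1).

For L3, if $c_S$ fixes $x$, it also fixes $f^px$. If $f^px=N$, the right side is $N$. In the remaining case, the left side is $f^p(x-1)\le f^px-1\le c_Sf^px$.

Both sides of L4 vanish at 0. For $x\ge1$ there are three cases.

*Case 1: $x+W_i\le L$.* If $c_qc_qc_Sx=x$, then both $c_q$ and $c_S$ fix $x$. Thus $x=\langle r\rangle$ for a configuration $(q,r)$ of the run, and $r\in S$ by the uniqueness shown above. The rule applies, and both sides equal $f_ix$. Otherwise the left side is at most $x+W_i-1$, and the right side is at least this number.

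*Case 2: $L<x+W_i\le N$.* Both $x$ and $D(x)$ are at least $L-W$, so neither encodes a vector of the run. The left side is at most

$$D(D(x))+W_i\le D(x)-1+W_i\le D(x+W_i),$$

which is the right side.

*Case 3: $x+W_i>N$.* The left side is at most $D(D(N))+W$, and the right side is $D(N)$. Apply (1). □

The next lemma removes the finiteness assumption and makes every inequality strict.

**Lemma 6:** There are a fixed finite set of strict laws, and finite sets of strict queries computable from $\nu$, all between nonempty words over a fixed finite alphabet, with the following property. The machine halts on $\nu$ if and only if they are satisfied by continuous nondecreasing self-maps of $[0,1]$.

**Proof:** Add five letters $k,e_0,e_1,e_2,e_3$. For every pair $(U,V)$ in Table 3, impose the law $U<Vk$. Replace each old query $u\le v$ by $e_0u<e_2v$, and each old query $u<v$ by $e_2u<e_0v$.

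| PAIRS $(U,V)$ | PURPOSE |
|---|---|
| $(kh,\,h)$ for each old letter $h$ | Invariance |
| $(e_0,\,e_2)$ | Reflexivity |
| $(e_0,\,e_1e_0)$, $(e_2,\,e_3e_0)$, $(e_1e_3e_2,\,e_2)$ | Transitivity |
| $(e_0h,\,he_0)$, $(he_2,\,e_2h)$ for each old letter $h$ | Monotonicity |
| $(e_0u,\,e_2v)$ for each old law $u\le v$ | Old laws |

Table 3: Pairs Defining the Strict Laws

Suppose that the new conditions hold. The set $K=\{x:kx\le x\}$ is compact and contains 1. On $K$ we have $U<V$ for every pair in the table. In particular, the old letters map $K$ into itself.

For $x,y\in K$, write $x\preceq y$ if $e_0x<e_2y$. This holds whenever $x\le y$, so the relation is total and 1 is a greatest element. It is also transitive. If $x\preceq y\preceq z$, then $e_0x<e_2y<e_3e_0y\le e_3e_2z$, and hence

$$e_0x<e_1e_0x\le e_1e_3e_2z<e_2z .$$

Every old letter $h$ preserves the relation, since $x\preceq y$ gives $e_0hx<he_0x\le he_2y<e_2hy$.

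Identify $x$ and $y$ when $x\preceq y\preceq x$. By continuity, the classes are open in $K$, so by compactness there are finitely many. They form a linearly ordered set on which the old laws and queries hold. By Lemma 5, the machine halts.

Conversely, take a solution of Lemma 5 on $\{0,\dots,N\}$. Write $\sigma_w$ for the map of a word $w$, with the new letters acting as the identity. Assign the *offset* $o(k)=0$, $o(e_i)=i$, and $o(h)=1$ for old letters $h$. The offset of a word is that of its leftmost letter. Every pair in Table 3 satisfies $\sigma_U\le\sigma_V$ and $o(U)<o(V)$.

We work on $[0,10N+5]$, which can be rescaled to $[0,1]$. Let each letter $h\ne k$ equal $10\sigma_h(m)+o(h)$ on $[10m,10m+5]$. Let $k$ equal $10m$ on the part of the domain in $[10m-5,10m+3]$, and $10N$ to the right of $10N$. Interpolate linearly in the gaps.

Given $x$, take the least $m\ge 0$ with $x\le10m+5$. Then $kx\ge10m$. Since no $U$ has $k$ as its rightmost letter,

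$$Ux\le U(10m+5)=10\sigma_U(m)+o(U)<10\sigma_V(m)+o(V)=V(10m)\le Vkx .$$

The queries follow by the same evaluation at $10N+5$. □

A function may occur many times in these inequalities, whereas each influence of a model has its own unknown function. We bridge this gap by subdividing each inequality into cells, as in the van Kampen diagrams of group theory.

Let $\Gamma$ be a directed graph with a root $R$. A *face* is an ordered pair $(\alpha,\beta)$ of directed paths, with the same start and the same end, that together form a chordless cycle of the underlying undirected graph. A *labeling* assigns a nondegenerate compact interval $I_X$ to each vertex $X$. To each edge $X\to Y$ it assigns a continuous strictly increasing map $\varphi_{XY}$ from $I_X$ into the interior of $I_Y$. We write $\varphi_\alpha$ for the composition along a directed walk $\alpha$.

A labeling *satisfies a face* $(\alpha,\beta)$ if $\varphi_\alpha<\varphi_\beta$ everywhere. A query is now a pair $(\alpha,\beta)$ of nonempty closed directed walks at $R$. It is satisfied if $\varphi_\alpha<\varphi_\beta$ at $\max I_R$.

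**Lemma 7:** There are a fixed finite bipartite directed graph in which every vertex has an outgoing edge, a fixed set of faces, and finite sets of queries computable from $\nu$, such that the machine halts on $\nu$ if and only if some labeling satisfies all the faces and queries. In that case, the labeling can be chosen with every $I_X=[0,1]$ and with smooth maps of positive derivative.

**Proof:** For each letter of Lemma 6, attach to $R$ a directed cycle of length four with three new vertices. Call the result the *base graph*. Each word determines a closed walk at $R$, and this defines the queries.

For each strict law, let $b_0,\dots,b_m$ and $b'_0,\dots,b'_{m'}$ be the walks of its smaller and larger sides. Add two directed paths $y_0\cdots y_m$ and $y'_0\cdots y'_{m'}$ on new vertices, sharing only their endpoints $y_0=y'_0$ and $y_m=y'_{m'}$. Add the *rungs* $R\to y_0$, and $y_i\to b_i$ and $y'_i\to b'_i$ for $i\ge1$. The common last rung is added once. Table 4 lists the faces.

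| SMALLER PATH | LARGER PATH | RANGE |
|---|---|---|
| $R\,b_1$ | $R\,y_0\,y_1\,b_1$ | |
| $y_{i-1}\,b_{i-1}\,b_i$ | $y_{i-1}\,y_i\,b_i$ | $2\le i\le m$ |
| $y_0\cdots y_m$ | $y'_0\cdots y'_{m'}$ | |
| $y'_{i-1}\,y'_i\,b'_i$ | $y'_{i-1}\,b'_{i-1}\,b'_i$ | $m'\ge i\ge2$ |
| $R\,y'_0\,y'_1\,b'_1$ | $R\,b'_1$ | |

Table 4: The Faces for One Strict Law

The cycles are chordless because each new vertex has exactly one neighbor in the base graph. The base graph is bipartite, and giving each new vertex the color opposite to that neighbor extends the bipartition.

Suppose that a labeling satisfies the faces and queries. Applied in the order of Table 4, the faces transform the walk of the smaller side into the walk of the larger side. Each replacement strictly increases the composition. Hence the maps around the letter cycles satisfy the conditions of Lemma 6 on $I_R$, and the machine halts.

Conversely, take maps from Lemma 6. Put each on the first edge of its cycle, with identities on the other three edges. Approximate all these maps uniformly by smooth maps $[0,1]\to(0,1)$ with positive derivative. By compactness, the laws and queries survive.

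Put identities on the rungs. Give $y_{i-1}\to y_i$ the map of $b_{i-1}\to b_i$ plus $\varepsilon$. Give $y'_{i-1}\to y'_i$ the map of $b'_{i-1}\to b'_i$ minus $\varepsilon$. For small $\varepsilon>0$, all the face inequalities hold strictly. Finally, replace the rungs by affine maps into $(0,1)$ that are close enough to the identity. □

#### 3.2.3 SOUND AND COMPLETE SIMULATION OF A FIXED MODEL SOLVES THE HALTING PROBLEM

Table 5 defines a model $\Sigma^\circ$ from the graph of Lemma 7. The last column will be used in Lemma 9.

| VARIABLE | INFLUENCES ON ITS RATE | INTENDED RATE |
|---|---|---|
| Clocks $C_1$, $C_2$ | None | $1$ and $-1$ |
| Signal $X$, for each vertex | Both clocks: positive for one color class, negative for the other | See Lemma 9 |
| Observer $O_{XY}$, for each edge $X\to Y$ | $X$ negative, $Y$ positive | $Y-\varphi_{XY}(X)$ |
| Observers $LO_X$, $HI_X$, for each vertex | $X$ positive | $X$ and $X-1$ |

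Table 5: The Model $\Sigma^\circ$

Negate the signals on which the clocks act negatively. Since the graph is bipartite, all influences on any one observer then have the same sign. Negate the observers for which that sign is negative. The resulting model is $\Sigma^*$, and it has the form stated in Theorem 3. Negating variables only relabels behaviors and does not affect the diagonal. We may therefore work with $\Sigma^\circ$ in the direction vocabulary and with $\Sigma^\circ-I$ in the sign-and-direction vocabulary.

In the first setting, the *reading* of an observer in a state is its direction. In the second, it is the common value of its sign and its direction, and is undefined if they differ. The reading of an edge $X\to Y$ is that of $O_{XY}$. A signal $X$ is *low* if $LO_X$ reads $-$, and *high* if $HI_X$ reads $+$. It is *inside* if $LO_X$ reads $+$ and $HI_X$ reads $-$.

A behavior is a *certificate for $\nu$* if it meets the following three conditions, which are decidable.

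**C1.** Every signal is inside in some state. For every edge $X\to Y$, some state has $X$ low, $Y$ inside, and the edge reading $-$. Another has $X$ high, $Y$ inside, and the edge reading $+$.

**C2.** For every face $(\alpha,\beta)$ starting at $X$, some block of consecutive states begins with $X$ low and ends with $X$ high. Throughout the block, the other vertices of the face are inside, the edges of $\alpha$ read $+$, and the edges of $\beta$ read $-$.

**C3.** For every query $(\alpha,\beta)$, let $X_0,\dots,X_M$ be the vertices met by going forward along $\alpha$ and then backward along $\beta$. Let $m$ be the length of $\alpha$. There are indices $k_1\le\dots\le k_M$ such that:

- in state $s^{k_i}$, the edge joining $X_{i-1}$ and $X_i$ reads $+$ if $i\le m$, and $-$ if $i>m$;
- for $i<M$, the signal $X_i$ is increasing in all states from $s^{k_i}$ through $s^{k_{i+1}}$;
- $R$ is high in $s^{k_1}$ and inside in $s^{k_M}$.

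**Lemma 8:** In either setting, if some certificate for $\nu$ is genuine, then the machine halts on $\nu$.

**Proof:** Take a matching field and a solution exhibiting the certificate. The *test function* of an observer is its rate with its own value set to zero. This is a function of the signals that influence it.

A defined reading is always the sign of the test function. This is immediate in the first setting. In the second, suppose that the observer and its rate are both positive. Lowering its value to zero increases the rate, so the test function is positive. The negative case is symmetric. A reading shared by two consecutive states is also valid at the event between them.

By C1, the increasing test functions of $LO_X$ and $HI_X$ each take both signs, and their zeros satisfy $l_X<h_X$. Put $I_X=[l_X,h_X]$.

Let $G_{XY}(x,y)$ be the test function of an edge. It decreases in $x$ and increases in $y$. By C1 there are interior points $y_0,y_1$ of $I_Y$ such that

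$$G_{XY}(x,y_0)<0<G_{XY}(x,y_1)\quad\text{for all }x\in I_X .$$

The implicit function theorem gives a continuous strictly increasing map $\varphi_{XY}$ from $I_X$ into the interior of $I_Y$, with

$$\operatorname{sign}G_{XY}(x,y)=\operatorname{sign}\big(y-\varphi_{XY}(x)\big)\qquad(x\in I_X,\ y\in\mathbb R). \tag{2}$$

These maps form a labeling.

Consider a face $(\alpha,\beta)$ from $X$ to $Z$, and any $x\in I_X$. At some time during the block in C2, the signal $X$ equals $x$. Applying (2) along the two paths at that time gives $\varphi_\alpha(x)<Z<\varphi_\beta(x)$. So the face is satisfied.

For a query, choose times $\tau_1\le\dots\le\tau_M$ in the states given by C3. By (2) and monotonicity, the following hold for an edge $X\to Y$ and any $\xi\in I_X$:

- if $X>\xi$ and the edge reads $+$, then $Y>\varphi_{XY}(\xi)$;
- if $X<\xi$ and the edge reads $-$, then $Y<\varphi_{XY}(\xi)$.

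We also have $X_i(\tau_i)\le X_i(\tau_{i+1})$. Forward induction from $X_0(\tau_1)>h_R$ gives $X_m(\tau_m)>\varphi_\alpha(h_R)$. Backward induction from $X_M(\tau_M)<h_R$ gives $X_m(\tau_m)<\varphi_\beta(h_R)$. So the query is satisfied, and Lemma 7 applies. □

**Lemma 9:** There is a total computable function $\ell$ with the following property. If the machine halts on $\nu$, then in either setting a solution of an additive matching field transversally exhibits a certificate for $\nu$ of length at most $\ell(\nu)$.

**Proof:** Take the smooth labeling of Lemma 7, and extend its maps to increasing diffeomorphisms of $\mathbb R$. Give the observers the intended rates in Table 5. Call a point of the space of signal values *regular* if none of these rates vanishes there. The regular points form a dense open set.

We construct a path in this space, and then realize it by a field. The number of events must be bounded independently of the labeling.

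*Sweeps.* For a face $(\alpha,\beta)$ starting at $X$, let $X$ increase from $-\varepsilon$ to $1+\varepsilon$. Set each interior vertex of $\alpha$ to the image of its predecessor plus $\varepsilon$. Set each interior vertex of $\beta$ to the image of its predecessor minus $\varepsilon$. Set the final vertex to $(\varphi_\alpha(X)+\varphi_\beta(X))/2$. For small $\varepsilon$, the observer rates have the signs required by C2, and all vertices of the face increase.

Hold the other signals constant. Choose their values one at a time, so that no observer depending on any of them has zero rate during the sweep. Each choice has to avoid only a bounded set. Since the face is chordless, the only observer rates that vanish during the sweep are those of $LO_X$ and $HI_X$, once each.

*Waypoints.* Each requirement of C1 is met on a nonempty open set of signal values, because the edge maps send $[0,1]$ into $(0,1)$. Choose one waypoint for each requirement.

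For a query, let $\varphi_i$ be the map on the $i$th edge in C3, and define

$$\eta_0=1+\varepsilon,\qquad \eta_i=\varphi_i(\eta_{i-1})+\varepsilon\quad(1\le i\le m),$$

$$\eta_M=1-\varepsilon,\qquad \eta_{i-1}=\varphi_i(\eta_i)-\varepsilon\quad(m+1<i\le M).$$

The query is satisfied, so $\eta_m<\varphi_{m+1}(\eta_{m+1})$ for small $\varepsilon$. Choose waypoints $P_1,\dots,P_M$, where $P_i$ has $X_i=\eta_i$ and has $X_{i-1}$ slightly greater than $\eta_{i-1}$. The observer rates at these points have the signs required by C3. Moreover, $X_i$ is larger at $P_{i+1}$ than at $P_i$.

*Moves.* List all sweeps and waypoints, keeping the waypoints of each query consecutive and in order. Before and after each sweep, insert an extra waypoint very near the corresponding endpoint. Join consecutive items by *moves*, each of which takes one signal directly to its next value, with every signal moving at most once.

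All conditions on the waypoints are open, so a generic choice makes the endpoints of all moves regular. During a move, each observer rate is either a nonzero constant or has nonzero derivative with respect to the moving signal. It therefore vanishes at most once. An upper bound $P$ on the number of moves and sweeps is computable from $\nu$.

*Timing.* Traverse each move or sweep in unit time, with the parameter's speed proportional to $\exp(-1/(t(1-t)))$. Pause before and after each of them. The resulting path is smooth, and the zeros of the observer rates are simple.

Let each observer be an integral of its rate. Choose the pauses successively, each long enough for every observer to acquire the sign of its nonzero rate. All readings are then defined at the end of every pause, in both settings. An observer whose rate keeps its sign during a sweep also keeps its reading. The block for C2 runs from the end of the pause before the sweep to the end of the pause after it. The states for C1 and C3 are taken at the ends of pauses.

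*Separating events.* Add $\delta t$ to every signal, with $\delta>0$ small, and recompute the observers. The zeros of their rates stay simple and unchanged in number, and the required readings persist. A signal now has positive derivative except during its own downward moves. In each of those, its derivative has exactly two simple zeros. In particular, the monotonicity requirement of C3 holds.

Add small generic constants to the observer rates, so that all zeros of all rates are distinct.

*Realization.* Let $C_1=t$ and $C_2=-t$. Let $w_X(t)$ be the derivative of the signal $X$, extended to a smooth function on $\mathbb R$ with bounded derivative. Give $X$ the rate

$$w_X(C_1)\pm\Lambda(C_1+C_2),\qquad \Lambda>\sup|w_X'|,$$

with the sign prescribed by its color. The resulting field is additive, matches $\Sigma^\circ$, and has our path as a solution. If the model has $n$ variables, the rates have at most $2nP$ zeros in total. This settles the first setting.

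For the second setting, translate each variable by a small generic constant, changing the field accordingly. The rates are unchanged as functions of time. The zeros of the variables become simple, and distinct from one another, from the zeros of the rates, and from the endpoints of the time interval. A variable has at most one zero on each of its intervals of monotonicity, so there are at most $4nP+n$ events.

Finally, subtract $\lambda x_i$ from the rate of each variable $x_i$. For $\lambda>0$, the field matches $\Sigma^\circ-I$. For small $\lambda$, stability preserves the behavior. We may thus take $\ell(\nu)=4nP+n$. □

**Proof of Theorems 3 and 4:** In either setting, we can compute from $\nu$ the finite list of all certificates for $\nu$ of length at most $\ell(\nu)$. By Lemmas 8 and 9, the machine fails to halt on $\nu$ if and only if every member of this list is spurious. An enumeration of the spurious behaviors would therefore give an enumeration of the non-halting inputs, which is impossible. □

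**Corollary 10:** In each of these two settings, every sound simulator in the sense of Subsection 2.3 predicts infinitely many spurious behaviors for the one fixed model, as the initial state and depth bound vary.

**Proof:** The behaviors that a sound simulator omits, on an input with the right initial state and a sufficient depth bound, are spurious and can be enumerated. If only finitely many spurious behaviors were missing from this enumeration, we could add them, contradicting Theorem 3 or Theorem 4. □

## 4. Conclusion

For finite behaviors without simultaneous events, self-regulated influence models admit sound and complete simulation of directions. Every order of peaks and troughs allowed by the local rule occurs in some matching system. Consequently, no test based only on the influence signs and that order can reject more models than the local rule does.

If self-regulation is not required, or if the landmark zero is added to the output, ineradicable spurious predictions appear in a single fixed model. They need no exact arithmetic, region transitions, or coincident events. Their cause is that an unknown function must be the same function each time its arguments return to the same values. Theorem 1 escapes this requirement by producing each event on a new, smaller scale. In Theorems 3 and 4, the behavior forces the variables to revisit old ranges.

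We have not characterized the infinite behaviors of self-regulated models. Simultaneous events are covered only in the sampled sense of Theorem 2, and an exact description of them also remains open.

## References

Bernard, O., & Gouzé, J.-L. (2002). Global qualitative description of a class of nonlinear dynamical systems. *Artificial Intelligence*, 136, 29–59.

Cummins, B., Gedeon, T., Harker, S., & Mischaikow, K. (2018). Model rejection and parameter reduction via time series. *SIAM Journal on Applied Dynamical Systems*, 17. arXiv:1706.04234.

de Kleer, J., & Brown, J. S. (1984). A qualitative physics based on confluences. *Artificial Intelligence*, 24, 7–83.

Eisenack, K. (2006). *Model Ensembles for Natural Resource Management*. Ph.D. thesis, Freie Universität Berlin.

Glass, L., & Kauffman, S. A. (1973). The logical analysis of continuous, non-linear biochemical control networks. *Journal of Theoretical Biology*, 39, 103–129.

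Gurevich, Y. (1966). The word problem for certain classes of semigroups. *Algebra i Logika*, 5, 25–35.

Kuipers, B. J. (1986). Qualitative simulation. *Artificial Intelligence*, 29, 289–338.

Kuipers, B. J. (1994). *Qualitative Reasoning: Modeling and Simulation with Incomplete Knowledge*. MIT Press.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Say, A. C. C., & Akın, H. L. (2003). Sound and complete qualitative simulation is impossible. *Artificial Intelligence*, 149, 251–266.

Schwieger, R., & Siebert, H. (2018). Representing model ensembles as Boolean functions. arXiv:1808.00775.

Taşdemir, N., & Say, A. C. C. (2007). Provably spurious qualitative simulation predictions that just won't go away. In *Proceedings of the 21st International Workshop on Qualitative Reasoning*.

Yılmaz, Ö., & Say, A. C. C. (2006). Causes of ineradicable spurious predictions in qualitative simulation. *Journal of Artificial Intelligence Research*, 27, 551–575.
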